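# Estimating arbitrary risk measures of bounded collective risks: an exact criterion and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The premium per risk in a collective of $n$ i.i.d. risks is to be estimated from a number of claims of order $n$. Lauer and Zähle showed that the error of the empirical plug-in estimator is asymptotically that of the sample mean, provided the risk measure satisfies a Hölder condition. For bounded, nondegenerate claims we determine when this condition can be dropped. The expansion holds in probability for every law-invariant coherent risk measure with the Lebesgue property if and only if the claim distribution passes an explicit test at its upper endpoint. The uniform distribution passes, and the density $2(1-x)$ fails.

If the mass within distance $t$ of each endpoint is at least of order $t^\kappa$, the plug-in estimator attains the rate $n^{-1/2}$, $(\log\log n/n)^{1/2}$ or $n^{-1/\kappa}$ for $\kappa<2$, $\kappa=2$ or $\kappa>2$, simultaneously for all law-invariant monetary risk measures. Matching minimax lower bounds hold for a single coherent risk measure depending on $n$. A fixed one rules out any prescribed faster rate.

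## 1 Introduction

Let $\mu$ be the claim distribution in a homogeneous collective of $n$ independent risks, and let $\mathcal R_\rho$ be the functional on distributions induced by a law-invariant risk measure $\rho$. The premium per risk is
$$\Pi_n^\rho(\mu):=\tfrac1n\mathcal R_\rho(\mu^{*n}).$$
Suppose that i.i.d. claims $Y_1,\dots,Y_{u_n}$ with law $\mu$ have been observed, where $u_n/n\to c\in(0,\infty)$. Write $\widehat\mu_{u_n}$ and $\widehat m_{u_n}$ for their empirical distribution and mean, and $m$ and $s^2$ for the mean and variance of $\mu$. The empirical plug-in estimator has the error
$$\Delta_n^\rho:=\Pi_n^\rho(\widehat\mu_{u_n})-\Pi_n^\rho(\mu).$$

Building on the study of the normal approximation in [11], Lauer and Zähle [13] proved that
$$\Delta_n^\rho=(\widehat m_{u_n}-m)+o(n^{-1/2})\tag{1}$$
almost surely; see [14] for the bootstrap. They stress that the leading term does not involve $\rho$. Their theorem requires a moment of order greater than two and a cash additive, positively homogeneous $\rho$ that is Hölder continuous at the normal law in a weighted Kolmogorov distance. For their coherent examples they derive the last property from a bound $\psi_\rho(p)\le Cp^\beta$, where $\psi_\rho(p)$ is the risk of a Bernoulli variable with mean $p$.

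We ask what remains of (1) if only $\psi_\rho(p)\to0$ is assumed as $p\downarrow0$. For bounded, nondegenerate claims, with the remainder understood in probability, we give a complete answer. Let $r$ be the upper endpoint of $\mu$. Then (1) holds for all such coherent $\rho$ if and only if
$$\liminf_{t\downarrow0}\frac{\mu([r-t,r])}{t^2}>0\quad\text{and}\quad\sum_{k\ge0}\exp\Big(-C\,4^k\,\mathbb E\,e^{-2^k(r-Y_1)}\Big)<\infty\ \text{ for some }C>0.\tag{2}$$
If (2) fails, the estimator is not even $\sqrt n$-consistent for some such $\rho$. This happens already for the density $2(1-x)$ on $[0,1]$.

In the minimax sense, other estimators cannot avoid this loss. On classes of laws with mass at least $at^\kappa$ within distance $t$ of each endpoint, the minimax rate for the least favourable risk measure is
$$\varepsilon_n:=\begin{cases}n^{-1/2},&\kappa<2,\\ (\log\log n/n)^{1/2},&\kappa=2,\\ n^{-1/\kappa},&\kappa>2.\end{cases}\tag{3}$$
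The plug-in estimator attains this rate without knowledge of $\kappa$. It does so simultaneously for all law-invariant, monotone and cash additive $\rho$, including the Value at Risk at all levels.

This uniformity is an effect of aggregation. For a single Bernoulli risk, the largest error over all Value at Risk levels equals $1$ whenever $\widehat\mu_u\ne\mu$.

For known $\mu$, large-collective asymptotics of premiums are studied in [6, 10]. For a single risk, central limit theorems for plug-in estimators are given in [5], and rates and examples of slow convergence in [4]. None of these works treats the estimation of $\Pi_n^\rho$ with growing $n$.

Our proofs use the fact that high convolution powers are ordered by their cumulant generating functions. This idea is due to Aubrun and Nechita [3]; see also [7, 17]. The series in (2) resembles the Chibisov–O'Reilly test for weighted empirical processes [19]. Mixing over logarithmically many scales to obtain a $\log\log n$ lower bound is familiar from adaptive testing [20].

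Section 2 states the results and Section 3 illustrates them, including an example that separates the plug-in estimator from the estimated normal approximation at first order. The proofs are in Section 4, except for an auxiliary quantile estimate, which is proved in Appendix A.

## 2 Results

Let $L^\infty$ be defined over a standard atomless probability space. By a *risk measure* we mean a law-invariant, monotone and cash additive map $\rho:L^\infty\to\mathbb R$. It is *coherent* if it is also subadditive and positively homogeneous. We call a coherent risk measure *continuous* if $\psi_\rho(p)\to0$ as $p\downarrow0$; this is the Lebesgue property.

After a choice of monetary unit, the law of a bounded claim belongs to the set $\mathcal M$ of laws on $[0,1]$. For $\mu\in\mathcal M$, let $\ell$ and $r$ be the smallest and largest points of its support, and put
$$H(t):=\mu([r-t,r]),\qquad L(\theta):=\int e^{-\theta(r-x)}\mu(dx),\qquad A_k:=4^kL(2^k).$$
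Throughout, $u_n/n\to c\in(0,\infty)$. Each $\Delta_n^\rho$ is a $1$-Lipschitz function of the sample in the maximum norm, so suprema over $\rho$ are measurable.

**Assumption 2.1.**

- (a) $\liminf_{t\downarrow0}H(t)/t^2>0$.
- (b) $\sum_{k\ge0}e^{-CA_k}<\infty$ for some $C>0$.

**Theorem 2.2 (Exact criterion).** *For nondegenerate $\mu\in\mathcal M$ the following are equivalent.*

- *(i) Assumption 2.1 holds.*
- *(ii) $\Delta_n^\rho=(\widehat m_{u_n}-m)+o_{\mathbb P}(n^{-1/2})$ for every continuous coherent $\rho$.*
- *(iii) $\Delta_n^\rho=O_{\mathbb P}(n^{-1/2})$ for every continuous coherent $\rho$.*
- *(iv) $\sup_{\rho\text{ coherent}}|\Delta_n^\rho|=O_{\mathbb P}(n^{-1/2})$.*

Under (ii), the law of $\sqrt n\,\Delta_n^\rho$ converges weakly to $\mathcal N_{0,s^2/c}$.

For the next two theorems fix $\kappa>0$ and $a\in(0,1/4]$, and define $\varepsilon_n$ by (3). Let $\mathcal P$ consist of all $\mu\in\mathcal M$ with $r-\ell\ge1/2$ and
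$$\min\{\mu([\ell,\ell+t]),\,\mu([r-t,r])\}\ge at^\kappa\qquad\text{for all }t\in(0,1].$$

**Theorem 2.3 (Upper bounds).**

- *(i) With the inner supremum taken over all risk measures,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal P}\mathbb P_\mu\Big[\sup_\rho|\Delta_n^\rho|>M\varepsilon_n\Big]=0.$$
- *(ii) For every continuous coherent $\rho$ and every $\eta>0$,*
$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal P}\mathbb P_\mu\big[|\Delta_n^\rho-(\widehat m_{u_n}-m)|>\eta\varepsilon_n\big]=0.$$

In the following theorem, $T$ ranges over all estimators based on $Y_1,\dots,Y_{u_n}$.

**Theorem 2.4 (Lower bounds).**

- *(i) There are $b>0$ and continuous coherent risk measures $\rho_n$ such that, for all large $n$,*
$$\inf_T\sup_{\mu\in\mathcal P}\mathbb P_\mu\big[|T-\Pi_n^{\rho_n}(\mu)|\ge b\varepsilon_n\big]\ge\tfrac14.$$
- *(ii) For every positive sequence $\delta_n=o(\varepsilon_n)$ there is a single continuous coherent $\rho$ such that, for infinitely many $n$,*
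$$\inf_T\sup_{\mu\in\mathcal P}\mathbb P_\mu\big[|T-\Pi_n^{\rho}(\mu)|\ge\delta_n\big]\ge\tfrac14.$$

Thus for $\kappa\ge2$ the premium for each fixed continuous coherent risk measure is estimated with error $o_{\mathbb P}(\varepsilon_n)$, uniformly on $\mathcal P$. No specific sequence of smaller order than $\varepsilon_n$ is attainable for all of them, whatever the estimator.

**Remark 2.5.** Continuity cannot be omitted from Theorem 2.2(ii): for the essential supremum and Bernoulli claims, $\Delta_n^\rho$ is eventually zero. Boundedness is necessary for (iv): for unbounded claims, the error for the Average Value at Risk tends to $-\infty$ as the level tends to $1$. We make no claim about (ii) and (iii) for unbounded claims. ◊

**Remark 2.6.** Our counterexamples are mixtures of maxima of risk measures built from the entropic Value at Risk. A counterexample to Theorem 2.2(iii) has to be very sensitive to rare events. Indeed, Lemma 4.2(ii) with the trivial bound $D^+\le1$ gives (1) in probability for every nondegenerate $\mu\in\mathcal M$ whenever $\rho$ is coherent and $\psi_\rho(p)=o(1/\log(1/p))$. ◊

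## 3 Illustration of Assumption 2.1

### 3.1 Policy limits

If $\mu$ has an atom at $r$, as claims capped at a policy limit typically do, then $H$ and $L$ are bounded below. So Assumption 2.1 holds.

### 3.2 Regular endpoints

Suppose that $H$ is comparable near zero to a regularly varying function. Karamata's Abelian theorem then gives $L(\theta)\asymp H(1/\theta)$ as $\theta\to\infty$.

If $H(t)\asymp t^\kappa$, then $A_k\asymp2^{(2-\kappa)k}$, and Assumption 2.1 holds exactly when $\kappa<2$. The density $2(1-x)$ satisfies (a) but violates (b).

If $H(t)\asymp t^2(\log\log(1/t))^\omega$ with $\omega>0$, then $A_k\asymp(\log k)^\omega$, and the assumption holds exactly when $\omega\ge1$.

### 3.3 Comparison with the estimated normal approximation

Under the hypotheses of [13], the plug-in estimator and the estimated normal approximation are asymptotically equivalent. In the generality of Theorem 2.2 they are not.

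Using the notation and the elementary facts at the start of Section 4, define
$$\rho(X):=\sup_{z\ge1}\big\{(1-z^{-1})\mathbb E[X]+z^{-1}\mathrm{EVaR}_z(X)\big\}.$$
This risk measure is coherent. It is continuous because $\psi_\rho(p)\le p+\psi_{\mathrm{EVaR}_z}(p)+1/z$ for every $z\ge1$.

Applied to $\mathcal N_{m,s^2}$, the same formula gives $m+s$. So the estimated normal approximation of the premium is $\widehat m_{u_n}+\widehat s_{u_n}/\sqrt n$, where $\widehat s_{u_n}$ is the empirical standard deviation. On the other hand, (7) yields
$$\sqrt n\,(\Pi_n^\rho(\mu)-m)\to\sigma:=\sup_{z>0}\frac{q_\mu(z)-m}{z},$$
and $\sigma\le1/2$ by Hoeffding's lemma.

By (5), $K_\mu(\theta)\le m+\sigma^2\theta/2$ for all $\theta>0$. A Taylor expansion at zero therefore shows that $\sigma>s$ whenever $\mu$ has a positive third central moment. For example, for Bernoulli claims with mean $0.1$, the choice $\theta=2\log9$ gives $\sigma>0.42$, whereas $s=0.3$.

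Consider any positively skewed $\mu$ satisfying Assumption 2.1. After multiplication by $\sqrt n$, the plug-in error has the limit law $\mathcal N_{0,s^2/c}$. The error of the normal approximation has the negatively biased limit law $\mathcal N_{s-\sigma,s^2/c}$.

## 4 Proofs

For a compactly supported law $\nu$ with mean $m_\nu$ and distribution function $F_\nu$, put
$$\Lambda_\nu(\theta):=\log\int e^{\theta x}\nu(dx),\qquad K_\nu(\theta):=\Lambda_\nu(\theta)/\theta,\qquad K_\nu(0):=m_\nu.$$
The function $K_\nu$ increases continuously from the lower to the upper endpoint of $\nu$. Define
$$q_\nu(z):=\inf_{\theta>0}\Big\{K_\nu(\theta)+\frac{z^2}{2\theta}\Big\}\ \ (z\ge0),\qquad q_\nu(z):=\sup_{\theta<0}\Big\{K_\nu(\theta)+\frac{z^2}{2\theta}\Big\}\ \ (z\le0).\tag{4}$$
The function $q_\nu$ is nondecreasing, takes values between the endpoints of $\nu$, and satisfies $q_\nu(0)=m_\nu$. For $z,\theta>0$ we have $q_\nu(z)\ge\min\{K_\nu(\theta),m_\nu+z^2/(2\theta)\}$. Hence $q_\nu(z)$ tends to the upper endpoint as $z\to\infty$, and $q_\nu(z)>m_\nu$ for $z>0$ if $\nu$ is nondegenerate.

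For nondegenerate $\nu$, the function
$$\zeta_\nu(\theta):=\operatorname{sgn}(\theta)\Big(2\int_0^\theta t\Lambda_\nu''(t)\,dt\Big)^{1/2}=\operatorname{sgn}(\theta)\big(2\theta\Lambda_\nu'(\theta)-2\Lambda_\nu(\theta)\big)^{1/2}$$
is continuous and strictly increasing. The expression in braces in (4) has derivative $(\zeta_\nu(\theta)^2-z^2)/(2\theta^2)$. So for $z=\zeta_\nu(\theta)$ with $\theta\ne0$, the extremum is attained at $\theta$:
$$q_\nu(\zeta_\nu(\theta))=K_\nu(\theta)+\frac{\zeta_\nu(\theta)^2}{2\theta}=\Lambda_\nu'(\theta).\tag{5}$$

Let $\nu\in\mathcal M$ have variance at least $v$, and let $|\theta|\le1$. The tilted law $e^{\theta x-\Lambda_\nu(\theta)}\nu(dx)$ has $\nu$-density at least $1/e$, so its variance $\Lambda_\nu''(\theta)$ is at least $v/e$. Thus
$$|\zeta_\nu(\theta)|\ge|\theta|\sqrt{v/e}\qquad(|\theta|\le1).\tag{6}$$

For $z\ge0$, the entropic Value at Risk $\mathrm{EVaR}_z(X):=q_{\mathrm{law}(X)}(z)$ is coherent [1]. It is continuous, since $\psi_{\mathrm{EVaR}_z}(p)\le(pe^\theta+z^2/2)/\theta$ for all $\theta>0$. As $K_{\nu^{*n}}=nK_\nu$, we have
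$$\Pi_n^{\mathrm{EVaR}_{z\sqrt n}}(\nu)=q_\nu(z).\tag{7}$$

For $\mu,\nu\in\mathcal M$ put
$$D^\pm(\nu,\mu):=\sup_{\pm\theta\ge0}|K_\nu(\theta)-K_\mu(\theta)|.$$
By (4), $|q_\nu(z)-q_\mu(z)|\le D^\pm(\nu,\mu)$ for $\pm z\ge0$. Moreover, if the extrema defining $q_\nu(z)$ and $q_\mu(z)$ are attained at $\theta_\nu$ and $\theta_\mu$, then
$$q_\nu(z)-q_\mu(z)\ \text{ lies between }\ (K_\nu-K_\mu)(\theta_\nu)\ \text{ and }\ (K_\nu-K_\mu)(\theta_\mu).\tag{8}$$
Finally, integration by parts and the mean value theorem for the logarithm give
$$K_\nu(\theta)-K_\mu(\theta)=\int_0^1e^{\theta x-\xi}\,(F_\mu-F_\nu)(x)\,dx\tag{9}$$
for some $\xi$ between $\Lambda_\mu(\theta)$ and $\Lambda_\nu(\theta)$.

We need four lemmas. Let $\mathrm{VaR}_\alpha$ denote the lower $\alpha$-quantile and $\Phi$ the standard normal distribution function. The first lemma serves only as a tool, and any uniform bound $o(\sqrt n)$ would do in its place. It is proved in Appendix A.

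**Lemma 4.1.** *For $\nu\in\mathcal M$, $n\in\mathbb N$ and $z\in\mathbb R$, we have $|\mathrm{VaR}_{\Phi(z)}(\nu^{*n})-nq_\nu(z/\sqrt n)|\le2$.*

**Lemma 4.2.** *Let $\mu,\nu\in\mathcal M$ and $D^\pm=D^\pm(\nu,\mu)$.*

- *(i) Every risk measure satisfies $|\Pi_n^\rho(\nu)-\Pi_n^\rho(\mu)|\le\max\{D^+,D^-\}+4/n$.*
- *(ii) Suppose that both laws have variance at least $v>0$, and put $p_n:=\Phi(-n^{1/4}\sqrt{v/e})$. Then every coherent $\rho$ satisfies*
$$|\Pi_n^\rho(\nu)-\Pi_n^\rho(\mu)-(m_\nu-m_\mu)|\le2n^{-1/4}\|F_\nu-F_\mu\|_\infty+2\psi_\rho(p_n)D^++2p_n+\frac4n.$$

**Proof.** (i) Risk measures are $1$-Lipschitz on $L^\infty$. Couple $\nu^{*n}$ and $\mu^{*n}$ through their quantile functions and apply Lemma 4.1.

(ii) By Kusuoka's theorem [12, 9], there is a set of nondecreasing probability densities $\varphi$ on $(0,1)$ such that $\rho(X)=\sup_\varphi\int_0^1\mathrm{VaR}_\alpha(X)\varphi(\alpha)\,d\alpha$. By Lemma 4.1, the left-hand side of the assertion is at most $4/n+\sup_\varphi\int_0^1 h\varphi$, where
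$$h(\alpha):=\big|(q_\nu-q_\mu)(\Phi^{-1}(\alpha)/\sqrt n)-(m_\nu-m_\mu)\big|.$$
On $(0,p_n)$ we use $h\le2$ and $\int_0^{p_n}\varphi\le p_n$. On $(1-p_n,1)$ we use $h\le2D^+$ and $\int_{1-p_n}^1\varphi\le\psi_\rho(p_n)$.

For the remaining $\alpha\neq1/2$, (5) and (6) show that both extrema in (4) are attained at points with $|\theta|\le n^{-1/4}$. In (9), both $\theta x$ and $\xi$ lie between $0$ and $\theta$, so $|e^{\theta x-\xi}-1|\le2|\theta|$. Since $m_\nu-m_\mu=\int_0^1(F_\mu-F_\nu)$, (8) gives $h(\alpha)\le2n^{-1/4}\|F_\nu-F_\mu\|_\infty$. □

**Lemma 4.3.** *For $\mu\in\mathcal M$, $u\in\mathbb N$, $\varepsilon\in(0,1]$ and $M\ge1$,*
$$\mathbb P\big[D^+(\widehat\mu_u,\mu)>12M\varepsilon\big]\le\frac1M+3e^{-uH(M\varepsilon)/640}+3\sum_{k\ge0:\ 2^k\le2/\varepsilon}e^{-Mu\varepsilon^2A_k/96}.$$

**Proof.** We may write the empirical distribution function of the variables $r-Y_i$ as $\widehat H=\Gamma\circ H$, where $\Gamma$ is the empirical distribution function of $u$ independent uniform variables. For $t,x>0$,
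$$\mathbb P\Big[\sup_{y\le t\wedge1}|\Gamma(y)-y|>x\Big]\le2\exp\Big(-\frac{ux^2}{8(t+x)}\Big).$$
For $t\le1/2$ this follows from Bernstein's exponential moment bound and Doob's inequality for the martingale $(\Gamma(y)-y)/(1-y)$. For $t>1/2$ it follows from the Dvoretzky–Kiefer–Wolfowitz bound $2e^{-2ux^2}$ [16].

Put $\Xi(p):=\sup_y|\Gamma(y)-y|/(y+p)$ for $p>0$. If $\Xi(p)>x$, then $\sup_{y\le2^jp\wedge1}|\Gamma(y)-y|>2^{j-1}px$ for some $j\ge0$. With $w:=upx^2/(32(1+x))$ we obtain
$$\mathbb P[\Xi(p)>x]\le\min\Big\{1,\sum_{j\ge0}2e^{-2^jw}\Big\}\le3e^{-w}.$$
Also, $\mathbb P[\sup_{y>0}\Gamma(y)/y>M]\le1/M$, because $\Gamma(y)/y$ is a reverse martingale with mean one. Hence, outside an event whose probability is at most the asserted bound,
$$\sup_{y>0}\frac{\Gamma(y)}y\le M,\qquad\Xi(H(M\varepsilon))\le\frac14,\qquad\Xi(L(2^k))\le M\varepsilon2^k\ \text{ whenever }1\le2^k\le2/\varepsilon.\tag{10}$$

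Assume (10). We have $L(\theta)=\int_0^\infty\theta e^{-\theta t}H(t)\,dt$, and we define $\widehat L$ in the same way from $\widehat H$. Then
$$K_{\widehat\mu_u}(\theta)-K_\mu(\theta)=\theta^{-1}\log\big(\widehat L(\theta)/L(\theta)\big).$$
We claim that
$$|\widehat L(\theta)/L(\theta)-1|\le6M\varepsilon\theta\qquad\text{for all }\theta>0.\tag{11}$$

- If $\theta\le1$, the case $k=0$ of (10) gives $|\widehat H-H|\le2M\varepsilon$. The claim follows because $\widehat H=H$ on $[1,\infty)$ and $L(\theta)\ge1/e$.
- If $1<\theta\le1/\varepsilon$, choose $k$ with $2^{k-1}<\theta\le2^k$ and put $p:=L(2^k)\le L(\theta)$. Then $|\widehat L(\theta)-L(\theta)|\le\Xi(p)(L(\theta)+p)\le4M\varepsilon\theta L(\theta)$.
- If $\theta>1/\varepsilon$, use $0\le\widehat L\le ML$.

By (11), $K_{\widehat\mu_u}(\theta)-K_\mu(\theta)$ is at most $6M\varepsilon$ for all $\theta>0$, and it is at least $-12M\varepsilon$ for $\theta\le1/(12M\varepsilon)$.

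For larger $\theta$, the second part of (10) gives $\widehat H(t+M\varepsilon)\ge H(t+M\varepsilon)/2\ge H(t)/2$ for all $t\ge0$. So $\widehat L(\theta)\ge e^{-\theta M\varepsilon}L(\theta)/2$, and the difference is at least $-M\varepsilon-(\log2)/\theta\ge-12M\varepsilon$. □

The last lemma supplies the counterexamples. It combines several risk measures so that all of them give the same premium under $\mu$. Their maximum then reacts to an upward deviation in any one of them.

**Lemma 4.4.** *Let $\mu\in\mathcal M$ be nondegenerate, let $z_*>0$, and put $\gamma:=q_\mu(z_*)-m_\mu>0$. For every $n$ and every finite family of numbers $z_k\ge z_*$, there are $\lambda_k\in[\gamma,1]$ and a continuous coherent $\rho$ such that, for all $\nu\in\mathcal M$,*
$$\Pi_n^\rho(\nu)-\Pi_n^\rho(\mu)=\max_k\big\{(1-\lambda_k)(m_\nu-m_\mu)+\lambda_k(q_\nu(z_k)-q_\mu(z_k))\big\}.$$

**Proof.** Put $\lambda_k:=\gamma/(q_\mu(z_k)-m_\mu)$ and
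$$\rho:=\max_k\big\{(1-\lambda_k)\mathbb E+\lambda_k\mathrm{EVaR}_{z_k\sqrt n}\big\}.$$
By (7), every term of the maximum gives the premium $m_\mu+\gamma$ under $\mu$. □

### 4.1 Proof of Theorem 2.2

*(i) implies (ii) and (iv).* Apply Lemma 4.3 with $u=u_n$ and $\varepsilon=u^{-1/2}$. By Assumption 2.1(a), $uH(M\varepsilon)$ is at least a positive constant times $\min\{M^2,u\}$. By (b) and dominated convergence, $\sum_ke^{-MA_k/96}\to0$ as $M\to\infty$. Hence $D^+(\widehat\mu_{u_n},\mu)=O_{\mathbb P}(n^{-1/2})$.

With probability tending to one, the empirical variance exceeds $v:=s^2/2$. Moreover $\|F_{\widehat\mu_{u_n}}-F_\mu\|_\infty=O_{\mathbb P}(n^{-1/2})$ and $p_n=o(n^{-1/2})$. Lemma 4.2(ii) now gives (iv), because $\psi_\rho\le1$. It also gives (ii), because $\psi_\rho(p_n)\to0$ for continuous $\rho$.

Each of (ii) and (iv) clearly implies (iii). We now assume (iii) and prove (i) in four steps.

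*Step 1: uniform boundedness.* We claim that there is $M>0$ with
$$\mathbb P\big[\sqrt n\,|\Delta_n^\rho|>M\big]\le\tfrac14\qquad\text{for all }n\text{ and all continuous coherent }\rho.\tag{12}$$
The argument is of Banach–Steinhaus type. If (12) fails, there are $n_j$ and continuous coherent $\rho_j$ such that the events $E_j:=\{\sqrt{n_j}\,|\Delta_{n_j}^{\rho_j}|>4^j\}$ have probability greater than $1/4$. For $\sigma\in\{1,2\}^{\mathbb N}$ put
$$W_\sigma:=\sum_{j\ge1}\sigma_j2^{-j}\in[1,2],\qquad\rho^\sigma:=W_\sigma^{-1}\sum_{j\ge1}\sigma_j2^{-j}\rho_j.$$
Each $\rho^\sigma$ is coherent, and it is continuous by dominated convergence.

If $\sigma$ and $\sigma'$ differ exactly in coordinate $j$, then
$$\big|W_\sigma\Delta_{n_j}^{\rho^\sigma}-W_{\sigma'}\Delta_{n_j}^{\rho^{\sigma'}}\big|=2^{-j}|\Delta_{n_j}^{\rho_j}|.$$
On $E_j$, one of the two errors on the left therefore exceeds $2^{j-2}/\sqrt{n_j}$ in absolute value. Averaging over independent uniform coordinates $\sigma_i$ gives
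$$\int\mathbb P\big[\sqrt{n_j}\,|\Delta_{n_j}^{\rho^\sigma}|>2^{j-2}\big]\,d\sigma\ge\tfrac18\qquad\text{for all }j.$$
By (iii), the integrand tends to zero for every $\sigma$. This contradicts dominated convergence and proves (12).

*Step 2: condition (a).* Fix $n$, take $\rho=\mathrm{EVaR}_z$ and let $z\to\infty$. Then $\Delta_n^\rho\to\max_{i\le u_n}Y_i-r$, so (12) and Fatou's lemma give
$$(1-H(M/\sqrt n))^{u_n}\le1/4.$$
Thus $u_nH(M/\sqrt n)\ge3/4$ for all $n$. Since $H$ is monotone, (a) follows. As $L(\theta)\ge H(1/\theta)/e$, there is also $A_*\in(0,1]$ with $A_k\ge A_*$ for all $k$.

*Step 3: a bounded Gaussian sequence.* Put
$$f_k(x):=\frac{e^{-2^k(r-x)}}{2^kL(2^k)},$$
and let $(G_k)_{k\ge0}$ be centred Gaussian with the same covariances as $(f_k(Y_1))_{k\ge0}$. Since $L$ is decreasing, direct computation gives
$$\int f_k\,d\mu=2^{-k},\qquad\int f_k^2\,d\mu=\frac{A_{k+1}}{4A_k^2},\qquad\int f_kf_l\,d\mu\le\frac{2^{k-l}}{A_k}\quad(l\ge k).\tag{13}$$

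Fix a finite nonempty set $J$ of indices, and put $z_k:=\zeta_\mu(2^k)$ and $u:=u_n$. Almost surely $\zeta_{\widehat\mu_u}\to\zeta_\mu$ pointwise. By continuity and strict monotonicity, the equation $\zeta_{\widehat\mu_u}(\theta)=z_k$ eventually has a solution, and this solution tends to $2^k$. Now (5), (8) and (9) yield
$$q_{\widehat\mu_u}(z_k)-q_\mu(z_k)=\int f_k\,d(\widehat\mu_u-\mu)+o_{\mathbb P}(u^{-1/2}).$$
Let $V_n$ be the maximum of the left-hand side over $k\in J$. Then $\sqrt u\,V_n$ converges in law to $\max_{k\in J}G_k$.

Apply Lemma 4.4 with $z_*=\zeta_\mu(1)$. For each $n$ it gives a continuous coherent $\rho$ with
$$\gamma V_n\le|\Delta_n^\rho|+|\widehat m_u-m|,$$
where $\gamma$ depends neither on $n$ nor on $J$. Chebyshev's inequality gives $\mathbb P[\sqrt u\,|\widehat m_u-m|>1]\le1/4$. Together with (12), this shows that $\max_{k\in J}G_k$ has a median at most $(2\sqrt c\,M+1)/\gamma$.

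By the Gaussian Poincaré inequality and (13), the variance of this maximum is at most $\max_k\operatorname{Var}G_k\le1/A_*$. Hence there is a constant $M'$, independent of $J$, such that
$$\mathbb E\max_{k\in J}G_k\le M'.\tag{14}$$

*Step 4: condition (b).* Let $B\ge1$ and $d:=\lceil\log_2(16B/A_*)\rceil$. Suppose that $N>d$ indices satisfy $A_k\le B$. Among them we can select at least $(N-d)/(2d)$ indices that are at least $d$ and have mutual distances at least $2d$.

Replace each selected $k$ by the first $k'\ge k$ with $A_{k'+1}\ge A_{k'}/2$. Then $A_{k'}\le B$. Also $k'<k+d$, since otherwise $A_{k+d}<2^{-d}B<A_*$. The resulting set $J$ has as many elements as were selected, and their mutual distances are at least $d$.

By (13), distinct $k,l\in J$ satisfy $\int f_k^2\,d\mu\ge1/(8B)$ and $\int f_kf_l\,d\mu\le1/(16B)$. Therefore
$$\mathbb E(G_k-G_l)^2\ge\frac2{8B}-\frac2{16B}-4^{-d}\ge\frac1{16B}.$$
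Sudakov's minoration [15, Section 3.3] states that $\mathbb E\max_{k\in J}G_k\ge c_0\,\delta\sqrt{\log|J|}$ if all mutual $L^2$-distances are at least $\delta$, where $c_0>0$ is universal. With (14), it gives
$$\frac{N-d}{2d}\le\exp\big(16B(M'/c_0)^2\big).$$
Thus $\#\{k:A_k\le B\}\le e^{C_1B}$ for some $C_1>0$ and all $B\ge1$. It follows that
$$\sum_ke^{-(C_1+1)A_k}\le\sum_{B=1}^\infty e^{C_1B-(C_1+1)(B-1)}<\infty.\qquad\square$$

### 4.2 Proof of Theorem 2.3

(i): Apply Lemma 4.3 with $u=u_n$ and $\varepsilon=\varepsilon_n$. By the definitions of $\mathcal P$ and $\varepsilon_n$,
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal P}u_nH(M\varepsilon_n)\ge acM^\kappa.$$
On $\mathcal P$ we also have $A_k\ge(a/e)2^{(2-\kappa)k}$. So there is $c_1=c_1(a,c)>0$ such that, for large $n$, the sum in Lemma 4.3 is at most
$$\sum_{k\ge0}e^{-c_1M2^{(2-\kappa)k}},\qquad(2+\log_2n)(\log n)^{-c_1M},\qquad\sum_{j\ge0}e^{-c_1M2^{(\kappa-2)(j-1)}}$$
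for $\kappa<2$, $\kappa=2$ and $\kappa>2$, respectively. In the last case we used $n\varepsilon_n^22^{(2-\kappa)k}=(2^k\varepsilon_n)^{2-\kappa}$ and counted downwards from the largest admissible $k$.

All three bounds vanish when first $n$ and then $M$ tend to infinity. Hence $D^+(\widehat\mu_{u_n},\mu)=O_{\mathbb P}(\varepsilon_n)$ uniformly on $\mathcal P$. The reflection $x\mapsto1-x$ preserves $\mathcal P$ and exchanges $D^+$ and $D^-$, so the same holds for $D^-$. Now apply Lemma 4.2(i).

(ii): Every $\mu\in\mathcal P$ gives mass at least $a8^{-\kappa}$ to each of two intervals that are at least $1/4$ apart. So the variances are bounded below on $\mathcal P$ by some $2v>0$. The empirical variance exceeds $v$ with probability tending to one, uniformly on $\mathcal P$. The assertion follows from Lemma 4.2(ii), the bound on $D^+$ just proved, and the Dvoretzky–Kiefer–Wolfowitz inequality. □

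### 4.3 Proof of Theorem 2.4

(i): Write $u=u_n$. For large $n$ we construct a continuous coherent $\rho_n$ and laws $\mu_0,\dots,\mu_N\in\mathcal P$, with each $\mu_k$ stochastically at least as large as $\mu_0$, such that
$$d_{\rm TV}\Big(\mu_0^{\otimes u},\frac1N\sum_{k=1}^N\mu_k^{\otimes u}\Big)\le\frac12,\qquad\Pi_n^{\rho_n}(\mu_k)-\Pi_n^{\rho_n}(\mu_0)\ge2b\varepsilon_n\quad(k\ge1).\tag{15}$$
This suffices. Indeed, the event $E:=\{T\ge\Pi_n^{\rho_n}(\mu_0)+b\varepsilon_n\}$ then satisfies $\mathbb P_{\mu_0}[E]+\frac1N\sum_k\mathbb P_{\mu_k}[E^c]\ge1/2$. We will use the standard bound $d_{\rm TV}\le\frac12\sqrt{\chi^2}$.

*Case $\kappa<2$.* Let $N=1$, and let $\mu_0$ and $\mu_1$ be Bernoulli with means $1/2$ and $1/2+1/(4\sqrt u)$. The $\chi^2$-divergence of the product laws is at most $e^{1/4}-1$. Take $\rho_n=\mathbb E$.

*Case $\kappa>2$.* Let $W$ have distribution function $t^\kappa$ on $[0,1]$, and put $\delta:=(2u)^{-1/\kappa}$. Let $N=1$, and let $\mu_0$ and $\mu_1$ be the laws of $1-\max\{W,\delta\}$ and $1-W$. Both lie in $\mathcal P$ once $\delta\le1/2$. The total variation distance of the product laws is at most $u\delta^\kappa=1/2$.

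The upper endpoints differ by $\delta$, so $q_{\mu_1}(z)-q_{\mu_0}(z)\ge\delta/2$ for some large $z$. By (7) we can take $\rho_n=\mathrm{EVaR}_{z\sqrt n}$.

*Case $\kappa=2$.* Put
$$N:=\lfloor\tfrac14\log_2u\rfloor,\qquad\delta:=\Big(\frac{\log N}{6u}\Big)^{1/2}\asymp\varepsilon_n,\qquad g:=\mathbf 1_{(1,\sqrt{5/2}]}-\mathbf 1_{(\sqrt{5/2},2]}.$$
We have $\int2tg(t)\,dt=0$ and $\int2tg(t)^2\,dt=3$. Since $e^{-t}$ is decreasing, $I:=\int2te^{-t}g(t)\,dt$ lies in $(0,3)$.

Let $\mu_0$ and $\mu_k$, $1\le k\le N$, be the laws of $1-W$, where $W$ has on $[0,1]$ the density
$$2t\qquad\text{and}\qquad2t\big(1+\delta2^kg(2^kt)\big),$$
respectively. For large $n$ we have $\delta2^N\le1/2$. Then each density is at least half of $2t$, so every $\mu_k$ lies in $\mathcal P$ and has variance at least $1/36$. The perturbation moves mass of $W$ to the left, so $\mu_k$ is stochastically larger than $\mu_0$.

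The perturbations have disjoint supports. Hence the $\chi^2$-divergence of the mixture in (15) from $\mu_0^{\otimes u}$ equals
$$\frac{(1+3\delta^2)^u-1}{N}\le N^{-1/2}.$$
This proves the first part of (15).

Let $L_k$ be the function $L$ belonging to $\mu_k$. Then $L_k(2^k)-L_0(2^k)=I\delta2^{-k}$ and $L_0(2^k)\le2\cdot4^{-k}$, so
$$K_{\mu_k}(2^k)-K_{\mu_0}(2^k)\ge2^{-k}\log(1+I\delta2^k/2)\ge I\delta/4.$$
Put $z_k:=\zeta_{\mu_k}(2^k)$. Applying (5) to $\mu_k$ and (4) to $\mu_0$ gives
$$q_{\mu_k}(z_k)-q_{\mu_0}(z_k)\ge I\delta/4.$$
By (6), $z_k\ge\zeta_{\mu_k}(1)\ge1/10$. Let $\rho_n$ be the risk measure of Lemma 4.4 for the law $\mu_0$, the numbers $z_k$ and $z_*=1/10$. Since $m_{\mu_k}\ge m_{\mu_0}$, each premium difference in (15) is at least $\gamma I\delta/4$. Here $\gamma>0$ does not depend on $n$, so (15) holds.

(ii): Choose $n_1<n_2<\dots$ so large that (15) holds at $n_j$ and $\delta_{n_j}\le2^{-j}b\varepsilon_{n_j}$. The risk measure
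$$\rho:=\sum_{j\ge1}2^{-j}\rho_{n_j}$$
is coherent and continuous.

Consider the laws constructed for $n=n_j$. By stochastic ordering, every summand of $\rho$ contributes a nonnegative amount to $\Pi_n^\rho(\mu_k)-\Pi_n^\rho(\mu_0)$. The $j$th summand contributes at least $2\delta_n$. So (15) holds with $\rho$ in place of $\rho_n$ and $\delta_n$ in place of $b\varepsilon_n$, and we conclude as in (i). □

## A On the quantiles of $\nu^{*n}$

We prove Lemma 4.1. The binomial case, with a better constant, is due to Alfers and Dinges [2] and Zubkov and Serov [21]. A bounded error for other laws was suggested in [18]. We adapt the method of [21] and [8], which compares derivatives with respect to the parameter of an exponential family.

The lemma is trivial for degenerate $\nu$. Otherwise, by an affine change of scale, we may assume that the endpoints of $\nu$ are $0$ and $1$. Drop the index $\nu$, and note that $\Lambda'$ maps $\mathbb R$ onto $(0,1)$. Under $\mathbb P_\theta$, let $X_1,X_2,\dots$ be i.i.d. with law $e^{\theta x-\Lambda(\theta)}\nu(dx)$ and partial sums $S_j$.

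Fix $x\in(0,n)$ and put $f(\theta):=\mathbb P_\theta[S_n>x]$. This function has the limits $0$ and $1$ at $-\infty$ and $+\infty$. By exchangeability,
$$f'(\theta)=n\operatorname{Cov}_\theta(X_n,\mathbf 1_{\{S_n>x\}})=n\,\mathbb E_\theta[U],$$
where
$$U:=(X_n-X_{n+1})\mathbf 1_{\{S_{n-1}+X_{n+1}\le x<S_n\}}\ge0.$$
The tilted laws are mutually equivalent and $f$ is not constant, so $f'>0$ everywhere. Further, $f''(\theta)=n\,\mathbb E_\theta[U(S_{n+1}-(n+1)\Lambda'(\theta))]$. On $\{U>0\}$ we have $x<S_{n+1}\le x+1$. Therefore
$$|f''/f'-(x-n\Lambda')|\le1.\tag{16}$$

Next fix $\tau\in\mathbb R$, put $y:=\Lambda'(\tau)$, and define
$$h(\theta):=\Lambda(\theta)-\Lambda(\tau)-(\theta-\tau)y,\qquad w(\theta):=\operatorname{sgn}(\theta-\tau)\sqrt{2h(\theta)},\qquad g:=\Phi(\sqrt n\,w).$$
The function $w$ is smooth, has positive derivative, and maps $\mathbb R$ onto $\mathbb R$. For $\theta\ne\tau$,
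$$\frac{g''}{g'}=ny-n\Lambda'+\frac{h''-h'^2/(2h)}{h'}.$$
By Cauchy's mean value theorem, $h'(\theta)^2/(2h(\theta))=h''(\theta^*)$ for some $\theta^*$ between $\tau$ and $\theta$. Since the summands lie in $[0,1]$, we have $|\Lambda'''|\le\Lambda''$, and hence $|h''(\theta)-h''(\theta^*)|\le|h'(\theta)|$. Thus
$$|g''/g'-(ny-n\Lambda')|\le1.\tag{17}$$

If $x=ny-2$, then (16) and (17) show that $g'/f'$ is nondecreasing. So $g-f$ first decreases and then increases. It vanishes at $\pm\infty$, and hence $g\le f$. In the same way, $g\ge f$ if $x=ny+2$.

Evaluating at $\theta=0$, where $w(0)=-\zeta(\tau)$, gives
$$\mathbb P_0[S_n<n\Lambda'(\tau)-2]\le\Phi(\sqrt n\,\zeta(\tau))\le\mathbb P_0[S_n\le n\Lambda'(\tau)+2].$$
These inequalities are trivial when the respective threshold lies outside $(0,n)$, so they hold for all $\tau$.

Suppose that $\Lambda'(\tau)>q(z/\sqrt n)$. By (5) and the monotonicity of $q$, we have $\sqrt n\,\zeta(\tau)>z$, and so $\mathrm{VaR}_{\Phi(z)}(\nu^{*n})\le n\Lambda'(\tau)+2$. Similarly, $\Lambda'(\tau)<q(z/\sqrt n)$ implies $\mathrm{VaR}_{\Phi(z)}(\nu^{*n})\ge n\Lambda'(\tau)-2$. Since $\Lambda'$ takes every value in $(0,1)$ and the quantile lies in $[0,n]$, the lemma follows. □
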